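# Species abundances in the shielded phase of MacArthur's resource-competition model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In diverse ecosystems a few species are common and many are rare. For the high-dimensional MacArthur model, Landmann and Engel identified the 'shielded' phase with the existence of non-negative solutions of a random linear system. Under exact metabolic trade-offs every such solution is a steady state. We ask which one the dynamics reaches from equal initial abundances, and prove a limit law for it when the strategies are random binary vectors of fixed density. In the usual scaling of the influx fluctuations the law is a Lambert transform of a lognormal. For stronger heterogeneity, up to fluctuations of order one, it takes a closed form, under a boundedness and a non-lattice condition on the influxes. With $N$ resources and a species pool of $\beta>1$ times the critical size, about $Nz^{-\theta}e^{-z}/\Gamma(1-\theta)$ species have relative abundance above $z/N$. The exponent $\theta$ depends on $\beta$ alone. It runs from $0$ (MacArthur's broken stick) at the transition to $1$ (Zipf's exponent).

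## Introduction

The distribution of species abundances is among the most studied features of an ecological community. Its classical descriptions include the log-series, the lognormal and the broken stick [1]. It is natural to ask which distribution is produced by competition for resources.

Tikhonov and Monasson [2] found that a large random version of MacArthur's model [3] has a shielded phase, in which all resources are equally available. Landmann and Engel [4] traced this phase to the non-negative solutions of a system of linear equations, which they studied further in [5]. With more species than resources these solutions form a high-dimensional polytope. In [2,4] the degeneracy is removed by a small random scatter of the metabolic costs. For generic costs, replica and cavity calculations give truncated Gaussian abundances [2,6]. Without scatter any number of species can coexist, as shown by Posfai, Taillefumier and Wingreen [7]. The supplement of [4] notes this case and sets it aside.

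Here we determine the abundances in the degenerate case. That the dynamics selects a point of maximal entropy is simple, and parallels a classical fact about reaction networks [8]. Our results concern what this point looks like. They cover the shielded region of [4], and also influxes whose fluctuations are much larger than the scale $N^{-1/2}$ assumed there.

In the second regime the pool may have to be exponentially large, and the answer depends on its ratio to the critical size. For convex hulls of random binary vectors, bounds through the half-space depth locate that size only up to a factor of order $N$ [9–11]. Exact formulas are available for Gaussian points [12]. We obtain the required constant along the way.

The proof uses Gaussian min-max comparison [13] and Lindeberg's method, the latter much as in [14]. For weak heterogeneity the resulting equations resemble those of high-dimensional regression [15]. For strong heterogeneity the relevant species are rare and their entries are dependent, so these tools do not apply directly. Most of the work goes into this point.

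## The model

There are $S$ species and $N$ resources. The strategies $\sigma_\mu\in\{0,1\}^N$ have independent entries, equal to one with a fixed probability $p\in(0,1)$. The influxes $R_i>0$ are measured in units in which their mean stays between two positive constants. The demand for resource $i$ is $T_i=\sum_\mu\sigma_{\mu i}n_\mu$ and its availability is $h_i=1-f_i(T_i)$. Each $f_i$ is locally Lipschitz and strictly increasing on $(0,\infty)$, with $f_i(R_i)=0$. The costs are exactly $\sum_i\sigma_{\mu i}$, so that

$$\dot n_\mu=-n_\mu\sum_i\sigma_{\mu i}f_i(T_i),\qquad n_\mu(0)=n_0. \tag{1}$$

We assume $\log n_0=o(\sqrt N)$ throughout. Shielded states are the non-negative solutions of

$$\sum_\mu n_\mu\sigma_\mu=R. \tag{2}$$

Let $Z$ be a standard Gaussian variable, $H(\kappa)=\mathbb P(Z>\kappa)$ and $I(\kappa)=\mathbb E(Z-\kappa)_+^2$. In the *Gaussian ensemble* of [4] the $R_i$ are independent Gaussians of mean one and variance $r^2/N$, independent of the strategies. For $S/N\to\alpha>2$ the critical line of [2,4] is

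$$r_c^2=\frac{1-p}{p}\,\frac{\kappa^2}{1-\alpha I(\kappa)},\qquad \alpha H(\kappa)=1. \tag{3}$$

If (1) converges to $n^*$, we describe the community by its rank function

$$K_N(z)=\frac1N\,\#\Big\{\mu:\ \frac{n^*_\mu}{\sum_{\mu'} n^*_{\mu'}}>\frac zN\Big\},\qquad z>0.$$

Limits are taken as $N\to\infty$. We write whp for "with probability tending to one", and random $o(1)$ terms vanish in probability. The Euclidean norm is $|\cdot|$, and $c,C$ are positive constants independent of $N$.

## Relation to a maximum-entropy problem

Consider the convex function

$$\mathcal L(y)=n_0\sum_\mu e^{y\cdot\sigma_\mu}-y\cdot R,\qquad y\in\mathbb R^N.$$

**Lemma 1.** *If $\mathcal L$ has a non-empty bounded sublevel set, it has a unique minimizer $\hat y$. For every choice of the $f_i$, the solution of (1) then converges to $n^*_\mu=n_0e^{\hat y\cdot\sigma_\mu}$, and $n^*$ solves (2).*

*Proof.* By convexity all sublevel sets are bounded. Thus $\mathcal L$ is not affine on any line, the $\sigma_\mu$ span $\mathbb R^N$, and $\mathcal L$ is strictly convex. The solution of (1) is $n_\mu=n_0e^{y\cdot\sigma_\mu}$, where $\dot y_i=-f_i(T_i)$ and $y(0)=0$. Since $\partial_i\mathcal L=T_i-R_i$, we have $\dot{\mathcal L}=-\sum_i(T_i-R_i)f_i(T_i)$, which is negative except at $\hat y$. Lyapunov's theorem gives $y\to\hat y$. ∎

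Equivalently, $n^*$ maximizes $-\sum_\mu n_\mu[\log(n_\mu/n_0)-1]$ subject to (2). It is also the state obtained when a scatter of the costs is sent to zero *before* time is sent to infinity.

## The abundance laws

We begin with the scaling of [4].

**Theorem 1.** *In the Gaussian ensemble let $S/N\to\alpha>2$ and fix $0\le r<r_c$. There are $m\in\mathbb R$ and $\varsigma>0$ such that the variable $W>0$ defined by $W+\log W=m+\varsigma Z$ satisfies*

$$\alpha\,\mathbb E\frac{W}{1+W}=1,\qquad r^2=\frac{1-p}{p}\,\frac{\varsigma^2-\alpha\,\mathbb EW^2}{(\alpha\,\mathbb EW)^2}. \tag{4}$$

*Whp the dynamics converges to a strictly positive solution of (2) that does not depend on the $f_i$. For every $z>0$, $K_N(z)\to\alpha\,\mathbb P(W>\alpha z\,\mathbb EW)$ in probability.*

Thus abundances, divided by their mean, are distributed as $W/\mathbb EW$, where $W$ is the Lambert function of a lognormal variable.

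For stronger heterogeneity we take $R$ to be deterministic. Let $x\in(0,1)^N$ be the positive multiple of $R$ that minimizes

$$\sum_i d(x_i),\qquad d(s)=s\log\frac sp+(1-s)\log\frac{1-s}{1-p},$$

and let $\Lambda$ be the minimum. Put

$$\lambda_i=d'(x_i),\qquad V=\sum_i\lambda_i^2x_i(1-x_i),\qquad S_c=N\sqrt{2\pi V}\,e^{\Lambda-1}.$$

Minimality gives $\lambda\cdot x=0$. We assume:

- **(A1)** $\delta\le x_i\le1-\delta$ for all $i$ and a fixed $\delta>0$.
- **(A2)** $V\to\infty$.
- **(A3)** For every $\Omega>0$ there is $c>0$ such that $\sum_i\sin^2(\omega\lambda_i)\ge c\,\omega^2V$ for $|\omega|\le\Omega$ and large $N$.

With $\psi=\Gamma'/\Gamma$, define

$$B(\theta)=\frac{e^{-\theta\psi(1-\theta)}}{\Gamma(1-\theta)},\qquad 0\le\theta<1.$$

Since $(\log B)'=\theta\psi'(1-\theta)$, this function increases from $1$ to $\infty$.

**Theorem 2.** *Assume (A1)–(A3) and $S/S_c\to\beta\in(0,\infty)$.*

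*(a) If $\beta<1$, whp (2) has no non-negative solution.*

*(b) If $\beta>1$, whp the dynamics converges to a strictly positive solution of (2) that does not depend on the $f_i$. For every $z>0$, in probability,*

$$K_N(z)\ \longrightarrow\ \rho_\theta(z):=\frac{z^{-\theta}e^{-z}}{\Gamma(1-\theta)},\qquad\text{where } B(\theta)=\beta. \tag{5}$$

The supplement shows that Theorem 2 applies, conditionally on $R$, in two cases.

- The Gaussian ensemble with $r\to\infty$ and $r=o(\sqrt{N/\log N})$. If $r=o(N^{1/4})$, then $S_c/N$ is asymptotic to the value of $\alpha$ on the line (3).
- Independent influxes with a common density on an interval $[R_-,R_+]$, where $R_->0$ and $pR_+<\mathbb ER_i$. Here $S_c$ is exponentially large in $N$.

The density $p$ and the influxes enter (5) only through $S_c$. Because $\int_0^\infty\rho_\theta=1$, the law accounts for asymptotically all of the biomass. As $\beta\downarrow1$ it tends to the broken-stick law $e^{-z}$, and

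$$\theta\sim\frac{2\sqrt3}{\pi}\sqrt{\beta-1}.$$

The values $\theta=\frac14,\frac12,\frac34$ occur at $\beta\approx1.07,\ 1.51,\ 6.57$.

## Determination of the limit laws

We treat both theorems together and call their settings cases I and II. In case I we condition on $R$. The supplement shows that then $\max_i|\lambda_i|\to0$, $V\to V_0:=pr^2/(1-p)$ and $\Lambda\to V_0/2$. Rescaling $n$ and $R$ by a common factor of order one, we take $R=x$.

Set $\xi_\mu=\sigma_\mu-x$ and

$$\Psi(y)=\log\frac1N\sum_\mu e^{y\cdot\xi_\mu},\qquad w^y_\mu=\frac1Ne^{y\cdot\xi_\mu-\Psi(y)}.$$

The final relative abundances are $w^{\hat y}$. Every probability vector $w$ satisfies

$$0\le\mathrm{KL}(w\|w^y)=\sum_\mu w_\mu\log(Nw_\mu)+\Psi(y)-\sum_\mu w_\mu\,y\cdot\xi_\mu. \tag{6}$$

We shall construct a vector $w$ for which the right side is small at $y=\hat y$.

For any prescribed $\ell_0=o(\sqrt N)$ the supplement defines a deterministic vector $\ell$ with $|\ell-\lambda|\to0$ and $\ell\cdot x=\ell_0$. Call $Y_\mu=\ell\cdot\xi_\mu$ the *score* of species $\mu$. The number of scores in $dt$ will turn out to be about $N\nu(dt)$, where

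$$\nu=\alpha\,\mathcal N(-V_0,V_0)\quad\text{(case I)},\qquad \nu(dt)=\beta e^{-1-t}\,dt\quad\text{(case II)}.$$

Every $y$ can be written as $a\ell+u$ with $u$ in

$$\mathcal H_0=\Big\{u:\ \sum_ix_i(1-x_i)\lambda_iu_i=0\Big\}.$$

If $r=0$ we take $a=0$.

Write $\langle G\rangle=\int\mathbb E\,G(t,Z)\,\nu(dt)$. Given $\vartheta\in[0,1)$, $\tau>0$ and $b\in\mathbb R$, define $F=F(t,Z)$ by

$$F+\vartheta\log F=k,\qquad k:=t+\tau Z-b, \tag{7}$$

with $F=k_+$ if $\vartheta=0$. Call $(\vartheta,\tau,b)$ *admissible* if

$$\langle F\rangle=1,\qquad\langle F^2\rangle=\tau^2,\qquad\langle FZ\rangle=\tau.$$

Call it *balanced* if moreover $\vartheta>0$ and $\langle Ft\rangle=0$. For an admissible triple, multiplying (7) by $F$ gives

$$\vartheta\langle F\log F\rangle=\langle Ft\rangle-b. \tag{8}$$

The next three propositions are proved in the supplement.

**Proposition 1.** *Take an admissible triple with $\vartheta>0$, and finitely many continuous convex functions $\phi$ on $[0,\infty)$ with $|\phi(z)|\le Cz(1+z+|\log z|)$. Whp there is a probability vector $w$ such that, for each of these $\phi$,*

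$$\sum_\mu w_\mu Y_\mu=\langle Ft\rangle+o(1),\qquad \sup_{u\in\mathcal H_0,\,|u|\le1}\ \sum_\mu w_\mu\,u\cdot\xi_\mu=o(1),\qquad \frac1N\sum_\mu\phi(Nw_\mu)\le\langle\phi(F)\rangle+o(1).$$

**Proposition 2.** *Take an admissible triple. Whp there is $v\perp x$ such that*

$$\Psi\Big(\frac{\ell+v}{\vartheta}\Big)\le\frac b\vartheta+o(1)\quad\text{if }\vartheta>0,\qquad \max_\mu\,(\ell+v)\cdot\xi_\mu\le b+o(1)\quad\text{if }\vartheta=0.$$

**Proposition 3.** *In case I, and in case II with $\beta>1$, for every $C_1$ there is $C_2$ such that whp the following holds. If $u\in\mathcal H_0$ and $\Psi(a\ell+u)\le C_1$, then $|a|+|u|\le C_2$.*

*A balanced triple in case I.* For each $\varsigma>0$ the first equation of (4) determines $m$, continuously in $\varsigma$. Consider the quotient

$$(\varsigma^2-\alpha\mathbb EW^2)/(\alpha\mathbb EW)^2.$$

It is negative for small $\varsigma$. As $\varsigma\to\infty$ we have $m/\varsigma\to-\kappa$ and $W/\varsigma\to(Z-\kappa)_+$ in $L^2$. Since $I(\kappa)=H(\kappa)-\kappa\,\mathbb E(Z-\kappa)_+$, the quotient tends to $\kappa^2/(1-\alpha I(\kappa))$. Hence (4) is solvable for $0\le r<r_c$.

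Now put

$$\theta=\frac1{\alpha\mathbb EW}<1,\qquad\tau^2=\alpha\theta^2\,\mathbb EW^2,\qquad b=-V_0-\theta(m+\log\theta).$$

By (4), $V_0+\tau^2=\theta^2\varsigma^2$. Therefore $F$, with $\vartheta=\theta$, is distributed as $\theta W$, and $\langle F\rangle=1$, $\langle F^2\rangle=\tau^2$. Also $dF/dk$ is distributed as $W/(1+W)$, so $\langle dF/dk\rangle=1$. Gaussian integration by parts gives $\langle FZ\rangle=\tau$ and $\langle Ft\rangle=V_0(\langle dF/dk\rangle-\langle F\rangle)=0$.

*A balanced triple in case II.* For $\vartheta\in[0,1)$ put

$$\tau^2=2(1-\vartheta),\qquad b=\log\big(\beta\,\Gamma(1-\vartheta)\big)-\vartheta. \tag{9}$$

In the variables $(k,Z)$, the measure defining $\langle\cdot\rangle$ is the product of $e^{-k}dk/\Gamma(1-\vartheta)$ and $\mathcal N(\tau,1)$. By (7),

$$\langle\mathbf 1_{F>z}\rangle=\rho_\vartheta(z).$$

Integrating this tail gives $\langle F\rangle=1$, $\langle F^2\rangle=\tau^2$ and $\langle F\log F\rangle=1+\psi(1-\vartheta)$. The product structure gives $\langle FZ\rangle=\tau$. So (9) is admissible, and (8) yields

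$$\langle Ft\rangle=\log\big(\beta/B(\vartheta)\big). \tag{10}$$

For $\beta>1$ the triple is balanced at $\vartheta=\theta$.

*Proof of Theorem 2(a).* Take $\ell_0=0$ and $\vartheta=0$, so that $b=\log\beta<0$. Proposition 2 gives $y\perp x$ with $y\cdot\sigma_\mu<0$ for all $\mu$. Taking the scalar product of (2) with $y$ excludes a non-negative solution. ∎

*Proof of Theorems 1 and 2(b).* Take the balanced triple $(\theta,\tau,b)$ and put $\Psi_*=b/\theta$. By (8), $\langle F\log F\rangle=-\Psi_*$. Choose $\ell_0=-\theta\log(n_0N)-b$. For every $y$,

$$\mathcal L(y)=n_0Ne^{y\cdot x+\Psi(y)}-y\cdot x\ \ge\ 1+\log(n_0N)+\Psi(y).$$

The vector $y_0=(\ell+v)/\theta$ of Proposition 2 has $y_0\cdot x=-\log(n_0N)-\Psi_*$. Hence

$$\mathcal L(y_0)\le1+\log(n_0N)+\Psi_*+o(1).$$

It follows that $\Psi\le\Psi_*+o(1)$ on $\{\mathcal L\le\mathcal L(y_0)\}$. By Proposition 3 this set is bounded. Thus Lemma 1 applies, and $\hat y=a\ell+u$ with $|a|+|u|\le C$.

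Let $\varphi$ be smooth with compact support in $(0,\infty)$. For small $c>0$ both functions $z\log z\pm c\varphi(z)$ are convex. Apply Proposition 1 to this pair and insert the resulting $w$ into (6) with $y=\hat y$. The last term of (6) is $o(1)$, and we obtain

$$\mathrm{KL}(w\|w^{\hat y})+c\,\Big|\frac1N\sum_\mu\varphi(Nw_\mu)-\langle\varphi(F)\rangle\Big|\le o(1).$$

Pinsker's inequality gives $\|w-w^{\hat y}\|_1\to0$. Since $\varphi$ is Lipschitz,

$$\frac1N\sum_\mu\varphi(Nw^{\hat y}_\mu)\to\langle\varphi(F)\rangle.$$

Finally, $K_N(z)\le1/z$ and the distribution of $F$ has no atoms. Therefore $K_N(z)\to\langle\mathbf 1_{F>z}\rangle$ for every $z>0$, which is the claim in both cases. ∎

## Conclusion

With exact trade-offs and equal initial abundances, the shielded phase has a definite abundance distribution, whatever the depletion functions. In the scaling of [4], the critical line is the limit $\varsigma\to\infty$ of the equations (4) for this distribution.

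For strong heterogeneity the distribution depends only on $S/S_c$. Its power law arises as in the random energy model [16], because abundances are exponentials of scores with an exponential density. Its exponential cutoff comes from the linear term in (7), which expresses the need to balance $N$ resources at once.

We have not treated the vulnerable phase, the point $\beta=1$, unequal initial abundances, or lattice influxes that violate (A3).

## References

[1] R. A. Fisher, A. S. Corbet and C. B. Williams, J. Anim. Ecol. **12** (1943) 42; F. W. Preston, Ecology **29** (1948) 254; R. H. MacArthur, PNAS **43** (1957) 293.

[2] M. Tikhonov and R. Monasson, Phys. Rev. Lett. **118** (2017) 048103.

[3] R. MacArthur, Theor. Popul. Biol. **1** (1970) 1.

[4] S. Landmann and A. Engel, arXiv:1806.11358.

[5] S. Landmann and A. Engel, arXiv:1904.06977 and arXiv:2002.12595.

[6] M. Advani, G. Bunin and P. Mehta, arXiv:1707.03957.

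[7] A. Posfai, T. Taillefumier and N. S. Wingreen, Phys. Rev. Lett. **118** (2017) 028103.

[8] F. Horn and R. Jackson, Arch. Ration. Mech. Anal. **47** (1972) 81.

[9] M. E. Dyer, Z. Füredi and C. McDiarmid, Random Struct. Algorithms **3** (1992) 91.

[10] S. Hayakawa, T. Lyons and H. Oberhauser, arXiv:2101.04250.

[11] S. Brazitikos and M. Pafis, arXiv:2608.26692.

[12] Z. Kabluchko and D. Zaporozhets, arXiv:1704.04968.

[13] Y. Gordon, Israel J. Math. **50** (1985) 265; C. Thrampoulidis, S. Oymak and B. Hassibi, Proc. Mach. Learn. Res. **40** (2015) 1683.

[14] S. Oymak and J. A. Tropp, Inf. Inference **7** (2018) 337.

[15] P. Sur and E. J. Candès, PNAS **116** (2019) 14516.

[16] B. Derrida, Phys. Rev. B **24** (1981) 2613.

[17] R. R. Bahadur and R. Ranga Rao, Ann. Math. Statist. **31** (1960) 1015.

[18] K. Joag-Dev and F. Proschan, Ann. Statist. **11** (1983) 286.

[19] J. A. Tropp, Found. Trends Mach. Learn. **8** (2015) 1.

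[20] J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. **56** (1998) 223.

[21] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press) 2018.

[22] A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann and R. Vershynin, J. Reine Angew. Math. **589** (2005) 1.

---

# Supplementary material

## Blocks of resources

Let $J_2$ consist of the last $\lfloor N^{0.99}\rfloor$ resources and $J_1$ of the others. The $\lambda_i$ are bounded. Cut their range into intervals of length $N^{-2/3}$, and group the resources of each $J_j$ according to these intervals. Split every group with fewer than $N^{1/6}$ members into singletons. We call the resulting sets *blocks*.

Let $\Pi$ be the orthogonal projection that averages over blocks, and let $\Pi^\perp$ be its complement. Since $x_i$ is a $\frac14$-Lipschitz function of $\lambda_i$,

$$\operatorname{rank}\Pi\le CN^{5/6},\qquad|\Pi^\perp\lambda|\le N^{-1/6},\qquad|\Pi^\perp x|\le N^{-1/6}.$$

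In particular $(\Pi\lambda)\cdot x=-\Pi^\perp\lambda\cdot\Pi^\perp x=o(1)$. Define $\ell$ by adding to $\Pi\lambda$ the multiple of $(1,\dots,1)$ that makes $\ell\cdot x=\ell_0$. Then $\ell$ is constant on blocks and $|\ell-\lambda|\to0$.

## The distribution of scores

We use exponential tilting, as in [17]. Let $Q$ be the product measure on $\{0,1\}^N$ with mean $x$. For a single species write $\xi=\sigma-x$ and $Y=\ell\cdot\xi$, and put

$$M(u)=\mathbb E_Qe^{u\cdot\xi}\le e^{|u|^2/8},\qquad\nu_u(dt)=\frac SN\,\mathbb E\big[e^{u\cdot\xi};\,Y\in dt\big].$$

Call a Borel function $q$ *tame* if it is continuous $\nu$-almost everywhere and $\sum_{j\in\mathbb Z}e^{-j}\sup_{[j,j+1]}|q|<\infty$.

**Lemma 2.** *Fix $K$, a tame $q$ and an integer $j\ge1$. Uniformly in $|u|\le K$:*

*(i) $\nu_u([t,t+1])\le Ce^{-t}$ for all $t$.*

*(ii) If $u\in\mathcal H_0$, then $\int q\,d\nu_u=M(u)\int q\,d\nu+o(1)$.*

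*(iii) If $u\in\mathcal H_0$, then $\frac SN\mathbb E[q(Y)(u\cdot\xi)^j]=\mathbb E_Q(u\cdot\xi)^j\int q\,d\nu+o(1)$.*

*Proof.* Put $v=u+\ell-\lambda$ and $dQ_v=e^{v\cdot\xi}dQ/M(v)$. From $d\mathbb P=e^{-\Lambda-\lambda\cdot\xi}dQ$ we get

$$\nu_u(dt)=\frac SNe^{-\Lambda}M(v)\,e^{-t}\,Q_v(Y\in dt). \tag{S1}$$

Under $Q_v$ the entries are independent. Their means are $x_i+x_i(1-x_i)v_i+O(v_i^2)$ and are bounded away from $0$ and $1$. Also $|\nabla\log M(v)|\le|v|/4$, so $M(v)=M(u)+o(1)$.

In case I the prefactor in (S1) is bounded, which gives (i). For $u\in\mathcal H_0$, the $Q_v$-mean of $Y$ tends to zero and its variance tends to $V_0$, because $\max|\ell_i|\to0$. The central limit theorem and (i) give (ii).

In case II, $\frac SNe^{-\Lambda}\sim\frac\beta e\sqrt{2\pi V}$. Under $Q_v$, $Y$ is a sum of bounded independent terms with variance $V+O(\sqrt V)$. The Berry–Esseen theorem gives (i).

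For $u\in\mathcal H_0$ the mean of $Y$ is $o(\sqrt V)$. By (A3) and $|\ell-\lambda|\to0$, on each bounded interval of $\omega$,

$$|\mathbb E_{Q_v}e^{i\omega Y}|\le\exp\Big(-c\sum_i\sin^2(\omega\ell_i/2)\Big)\le e^{-c'\omega^2V}.$$

Substitute $\omega=s/\sqrt V$ in the Fourier inversion formula. The central limit theorem and dominated convergence then give $\sqrt{2\pi V}\,\mathbb E_{Q_v}q_0(Y)\to\int q_0$ for every continuous integrable $q_0$ with compactly supported Fourier transform. The indicator of a bounded interval lies between two such functions with arbitrarily close integrals. Thus $\sqrt{2\pi V}Q_v(Y\in dt)$ converges vaguely to Lebesgue measure. With (S1) and (i) this gives (ii).

These arguments apply along any sequence of vectors $u$, so the convergence is uniform. For (iii), replace $u$ by $su$ in (ii). The difference of the two sides is entire in $s$, locally bounded by (i), and tends to zero for real $s$. By Vitali's theorem its derivatives at zero tend to zero. ∎

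Set $\gamma=10^{-3}$ and $L=\frac\gamma2\log N$. The *active* species are

$$\mathcal A=\{\mu:\ Y_\mu\ge-L\}.$$

Let $g_\mu$ be independent standard Gaussians. For every continuous $G$ with $|G|\le C(1+|t|+|Z|)^2F$,

$$\frac1N\sum_{\mu\in\mathcal A}G(Y_\mu,g_\mu)\to\langle G\rangle\quad\text{in probability.} \tag{S2}$$

Indeed, $F\le\max(1,k)$. Moreover $F\le e^{k/\vartheta}$ if $0<\vartheta<1$, and $F\le e^{2k}$ if $\vartheta=0$. So $\mathbb E|G(t,Z)|$ and $\mathbb EG(t,Z)^2$ are tame. By Lemma 2 the mean in (S2) converges and the variance is $O(1/N)$. Note that $|\log F|\le C(1+|k|)$ when $\vartheta>0$, so (S2) covers the functions $\phi(F)$ of Proposition 1.

## Decoupling the strategies from the scores

Let $\mathcal F$ be the $\sigma$-field generated by all $\Pi\sigma_\mu$. It determines the scores. Whp the following $\mathcal F$-measurable statements hold, the last one for all $\mu\in\mathcal A$ and all blocks $\mathcal B$:

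$$|\mathcal A|\le N^{1+\gamma},\qquad\max_\mu Y_\mu\le2\log N,\qquad\Big|\sum_{i\in\mathcal B}\xi_{\mu i}\Big|\le\sqrt{|\mathcal B|}\,\log N. \tag{S3}$$

The first two follow from Lemma 2(i). For the third, the change of measure and the Cauchy–Schwarz inequality give

$$S\,\mathbb P(Y\ge-L,\ \mathcal E)\le CN^{3/2}e^LQ(\mathcal E)^{1/2}$$

for any event $\mathcal E$. By Hoeffding's inequality, a violation has $Q$-probability at most $2Ne^{-2\log^2N}$.

Put $\zeta_\mu=\Pi^\perp\sigma_\mu$. Given $\mathcal F$, the restrictions of the strategies to the blocks are independent, each uniform subject to its sum. The entries of such a restriction are negatively associated [18]. Hoeffding's bound on the exponential moment therefore holds for coefficients of one sign. Splitting $v$ into its positive and negative parts and using Cauchy–Schwarz, we get

$$\mathbb E[e^{v\cdot\zeta_\mu}\mid\mathcal F]\le e^{|v|^2/4}. \tag{S4}$$

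Let $\hat\zeta$ be the matrix with rows $\zeta_\mu$, $\mu\in\mathcal A$. Put $\bar x=\Pi x$ and $D=\operatorname{diag}\sqrt{\bar x_i(1-\bar x_i)}$. This matrix commutes with $\Pi$ and has a bounded inverse.

**Lemma 3.** *Conditionally on $\mathcal F$ and on (S3), one can realize*

$$\hat\zeta=XD\Pi^\perp+\Delta,$$

*where $X$ has independent, uniformly bounded entries of mean zero and variance one, and $\|\Delta\|^2\le N^{0.92}$ whp. The parts of $(\hat\zeta,X)$ belonging to different pairs (species, block) are independent.*

*Proof.* Fix an active species and a block $\mathcal B$, and let $j$ be the prescribed block sum. Draw $\sigma'$ on $\mathcal B$ with independent binary entries of mean $\bar x_i$, and call its sum $j'$. Change $|j-j'|$ uniformly chosen ones to zeros, or zeros to ones, so as to reach the sum $j$. By symmetry the result $\sigma$ has the correct law. Do this independently for all pairs. Give $X$ the rows $D^{-1}(\sigma'_\mu-\bar x)$ and $\Delta$ the rows $\Delta_\mu=\Pi^\perp(\sigma_\mu-\sigma'_\mu)$.

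The vector $\Delta_\mu$ vanishes on singletons. On any other block it is exchangeable with sum zero. It is therefore centred, and its covariance there has norm at most

$$\frac{\mathbb E|j-j'|}{|\mathcal B|-1}\le CN^{-1/12}\log N.$$

Whp $|j-j'|\le2\sqrt{|\mathcal B|}\log N$ for all pairs, and then $|\Delta_\mu|^2\le2N^{11/12}\log N$.

For independent positive semidefinite $N\times N$ matrices $A_\mu$ of norm at most $K$, the matrix Chernoff bound [19] states that

$$\mathbb E\Big\|\sum A_\mu\Big\|\le2\Big\|\sum\mathbb EA_\mu\Big\|+K\log N.$$

Apply it to $\Delta_\mu\Delta_\mu^T$, set to zero when $|\Delta_\mu|^2$ exceeds the bound above. The right side is $O(N^{11/12+\gamma}\log^2N)=o(N^{0.92})$, and Markov's inequality finishes the proof. ∎

## Comparison with a Gaussian matrix

**Lemma 4.** *Let $X$ be a $d_1\times d_2$ matrix, $d_1,d_2\le N^{1+\gamma}$, with independent, uniformly bounded entries of mean zero and variance one. Let $\mathcal U\subset\mathbb R^{d_2}$ and $\mathcal K\subset\mathbb R^{d_1}$ be compact and convex, with $\|u\|_\infty\le N^{\gamma-1/2}$ on $\mathcal U$ and $\|s\|_\infty\le N^\gamma$ on $\mathcal K$. Let $g,g'$ be independent standard Gaussian vectors. Suppose that with probability at least $0.9$ there are $u\in\mathcal U$ and $s\in\mathcal K$ with*

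$$\big|\,|u|g-s\,\big|\le g'\cdot u. \tag{S5}$$

*Then $\Phi(X):=\min_{\mathcal U\times\mathcal K}|Xu-s|$ satisfies $\mathbb E\Phi(X)^2\le CN^{0.85}$. In particular $\Phi(X)^2\le N^{0.9}$ whp.*

*Proof.* Let $X'$ be a standard Gaussian matrix and $\chi(v)=\max_{s\in\mathcal K}v\cdot s$. Then

$$\Phi(X')=\min_{u\in\mathcal U}\max_{|v|\le1}\,[v\cdot X'u-\chi(v)].$$

For such a convex-concave problem on compact convex sets, the Gaussian min-max theorem [13] gives $\mathbb P(\Phi(X')>t)\le2\,\mathbb P(\Phi_0\ge t)$, where

$$\Phi_0=\min_{u\in\mathcal U}\max_{|v|\le1}\big[\,|u|\,g\cdot v-|v|\,g'\cdot u-\chi(v)\big].$$

Condition (S5) implies $\Phi_0\le0$, so $\Phi(X')$ has median zero. Its Lipschitz constant is at most $\max|u|\le N^{3\gamma/2}$. Gaussian concentration gives $\mathbb E\Phi(X')^2\le CN^{3\gamma}$.

Take an $N^{-2}$-net $\mathcal N$ of $\mathcal U\times\mathcal K$ with $\log|\mathcal N|\le CN^{1+\gamma}\log N$. Set

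$$\mathcal G(X)=-\log\sum_{(u,s)\in\mathcal N}\exp\big(-N^{1/6}|Xu-s|^2\big).$$

Then $N^{-1/6}\mathcal G(X)$ is within $CN^{5/6+\gamma}\log N$ of $\min_{\mathcal N}|Xu-s|^2$. Write $e_j=(Xu-s)_j$, and let $[\,\cdot\,]$ be the Gibbs average on $\mathcal N$. Differentiation gives

$$\big|\partial^3\mathcal G/\partial X_{ji}^3\big|\le CN^{1/2}N^{3\gamma-3/2}\big(1+[\,|e_j|^3]\big).$$

The Gibbs factor of row $j$ decreases with $|e_j|$. By Chebyshev's association inequality, deleting this factor can only increase $[\,|e_j|^3]$. The remaining Gibbs measure is independent of row $j$.

Now let $X_{ji}=t$, and take each other entry from either $X$ or $X'$. Since $|u|\le N^{3\gamma/2}$ and $|s_j|\le N^\gamma$, the preceding observation gives

$$\mathbb E[\,|e_j|^3]\le CN^{9\gamma/2}(1+|t|^3).$$

Replace the at most $N^{2+2\gamma}$ entries one at a time and expand to third order. The first two moments agree, so $|\mathbb E\mathcal G(X)-\mathbb E\mathcal G(X')|\le CN^{1+10\gamma}$. Passing to the net changes $\Phi(X')$ by at most $(1+\|X'\|)N^{-2}$. Hence $\mathbb E\Phi(X)^2\le CN^{5/6+10\gamma}\le CN^{0.85}$. ∎

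We apply Lemma 4 conditionally on $\mathcal F$, with $\mathcal F$-measurable sets. It suffices to verify (S5) whp under the joint law, since its conditional probability then exceeds $0.9$ whp. In the next two sections $\eta\in(0,1)$ is fixed and arbitrary, and constants may depend on it. Letting $\eta\to0$ slowly gives the stated $o(1)$ terms.

## Construction of the abundances

*Proof of Proposition 1.* Let $P_0$ be the orthogonal projection onto $\mathcal H_0$. Let $\mathcal W$ be the set of probability vectors on $\mathcal A$ that satisfy $w_\mu\le N^{\gamma-1}$ and

$$\Big|\sum w_\mu Y_\mu-\langle Ft\rangle\Big|\le\eta,\qquad\Big|P_0\sum w_\mu\Pi\xi_\mu\Big|\le\eta,\qquad\frac1N\sum\phi(Nw_\mu)\le\langle\phi(F)\rangle+\eta$$

for each given $\phi$. This set is compact, convex and $\mathcal F$-measurable.

Put $F_\mu=F(Y_\mu,g'_\mu)$ and $w_\mu=F_\mu/\sum_{\mathcal A}F_{\mu'}$. We claim that $w\in\mathcal W$ whp. By (S2) the denominator is $(1+o(1))N$, and by (S3) $\max F_\mu\le C\log N$ whp. This gives the bound on $w_\mu$. The first and third displayed conditions also follow from (S2). For the third, bound $\phi(Nw_\mu)$ by the larger of the two values $\phi((1\pm\epsilon)F_\mu)$, with $\epsilon$ small.

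For the second condition consider $\Xi=\frac1N\sum_{\mathcal A}F_\mu\Pi\xi_\mu$. We have $\mathbb E[\xi_\mu\mid\mathcal F]=\Pi\xi_\mu-\Pi^\perp x$ and $|\Pi^\perp x|\to0$. Lemma 2(iii) with $j=1$ therefore gives $|P_0\mathbb E\Xi|\to0$; the restriction to $Y\ge-L$ is negligible by Lemma 2(i). Applying Lemma 2(i) to an orthonormal basis of the range of $\Pi$, and to its negatives, gives

$$\mathbb E|\Xi-\mathbb E\Xi|^2\le C\operatorname{rank}\Pi/N\to0.$$

This proves the claim.

Apply Lemma 4 to $X^T$ with

$$\mathcal U=\sqrt N\,\mathcal W,\qquad\mathcal K=\{s\in\mathbb R^N:\ |s|\le2\eta\sqrt N,\ \|s\|_\infty\le N^\gamma\}.$$

For $u=\sqrt Nw$, admissibility and (S2) give $|u|\to\tau$ and $g'\cdot u=(\tau+o(1))\sqrt N$. So (S5) holds whp with $s=\min(\eta,|u|)\,g$. We obtain some $w\in\mathcal W$ with $|X^Tw|\le2\eta+o(1)$.

Since $|w|^2\le N^{\gamma-1}$, Lemma 3 gives $|\sum w_\mu\zeta_\mu|\le2\eta+o(1)$. Finally $\xi_\mu=\Pi\xi_\mu+\zeta_\mu-\Pi^\perp x$, so $|P_0\sum w_\mu\xi_\mu|\le3\eta+o(1)$. ∎

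## Construction of the dual vector

*Proof of Proposition 2.* We solve the problem approximately on $J_1$ and repair the errors on $J_2$. Reserving coordinates for such a repair is an idea from the perceptron problem [20].

Let $\mathcal H_j$, $j=1,2$, be the space of vectors $u$ supported on $J_j$ with $\Pi u=0$ and $D^{-1}u\perp x$. Then $\dim\mathcal H_1\sim N$ and $\dim\mathcal H_2\sim N^{0.99}$. For $u\in\mathcal H_1+\mathcal H_2$ and $v=D^{-1}u$,

$$v\cdot\xi_\mu=v\cdot\zeta_\mu,\qquad\hat\zeta v=Xu+\Delta v.$$

*Approximate solution.* Put $\mathcal U=\{u\in\mathcal H_1:\ |u|\le\tau,\ \|u\|_\infty\le N^{\gamma-1/2}\}$. Let $\mathcal K$ consist of the $s\in\mathbb R^{\mathcal A}$ with $\|s\|_\infty\le N^\gamma$ and

$$\frac1N\sum_{\mathcal A}e^{(Y_\mu+s_\mu-b-\eta)/\vartheta}\le1+\eta\quad(\vartheta>0),\qquad\max_{\mathcal A}(Y_\mu+s_\mu)\le b+\eta\quad(\vartheta=0). \tag{S6}$$

To check (S5), let $u$ be the projection of $g'$ onto $\mathcal H_1$, scaled to length $\tau$. Whp $u\in\mathcal U$ and $g'\cdot u=(\tau+o(1))\sqrt N$. With $F_\mu=F(Y_\mu,g_\mu)$, take

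$$s_\mu=\tau g_\mu-(F_\mu-\eta)_+.$$

By (7), $Y_\mu+s_\mu-b-\eta$ is at most $\vartheta\log F_\mu$ if $\vartheta>0$, and at most zero if $\vartheta=0$. So $s\in\mathcal K$ whp by (S2) and (S3). Also $|\tau g-s|^2/N\to\langle(F-\eta)_+^2\rangle<\tau^2$, which gives (S5).

Lemmas 3 and 4 now provide $v_1\in D^{-1}\mathcal U$ and $s\in\mathcal K$ such that $e=\hat\zeta v_1-s$ has $|e|^2\le CN^{0.92}$ whp. They depend only on $\mathcal F$ and on the $J_1$-entries of the active species.

*Repair.* The set $\mathcal J=\{\mu\in\mathcal A:\ e_\mu>\eta\}$ has at most $CN^{0.92}$ elements. Given $\mathcal F$, it is independent of the $J_2$-entries. Let $X_{\mathcal J}$ consist of the corresponding rows of $X$, and let $P_2$ project onto $\mathcal H_2$.

For a fixed unit vector $a\in\mathbb R^{\mathcal J}$, the $J_2$-coordinates of $X_{\mathcal J}^Ta$ are independent, standardized and uniformly subgaussian. By the Hanson–Wright inequality [21],

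$$0.9\le|P_2X_{\mathcal J}^Ta|^2/\dim\mathcal H_2\le1.1$$

outside an event of probability $2e^{-cN^{0.99}}$. A union bound over a $\frac14$-net of size $9^{|\mathcal J|}$ shows that whp this ratio is at least $0.8$ for all unit $a$.

Since $\|\Delta\|^2\le N^{0.92}$, the equations $(\hat\zeta v_2)_{\mathcal J}=-e_{\mathcal J}$ are whp solvable in $D^{-1}\mathcal H_2$, and their shortest solution satisfies $|v_2|^2\le CN^{-0.07}$. This solution does not depend on the $J_2$-entries of species outside $\mathcal J$. By (S4) and a union bound, whp $v_2\cdot\zeta_\mu\le\eta$ for all $\mu\in\mathcal A\setminus\mathcal J$. Thus $v=v_1+v_2$ satisfies

$$v\cdot\xi_\mu\le s_\mu+2\eta\qquad\text{for all }\mu\in\mathcal A. \tag{S7}$$

*Inactive species.* Set $v=0$ if the construction fails. Then $|v|\le C$, and given $\mathcal F$ the vector $v$ is independent of the inactive strategies. For fixed $a>1$, (S4) and Lemma 2(i) give

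$$\mathbb E\,\frac1N\sum_{\mu\notin\mathcal A}e^{a(Y_\mu+v\cdot\xi_\mu)}\le Ce^{-(a-1)L}.$$

If $\vartheta>0$, take $a=1/\vartheta$; the inactive contribution to $e^{\Psi}$ is then $o(1)$. If $\vartheta=0$, take $a=1+4/\gamma$. The bound becomes $CN^{-2}$, so whp $Y_\mu+v\cdot\xi_\mu\le b$ for all inactive $\mu$. Together with (S6) and (S7) this proves the proposition. ∎

## Confinement of the minimizer

*Proof of Proposition 3, case I.* Let $A$ have the rows $\sigma_{2j}-\sigma_{2j-1}$, $j\le S/2$. Its entries are independent copies of a fixed bounded, symmetric, non-zero variable. Its aspect ratio tends to $\alpha/2>1$. For such matrices, whp $\|Ay\|_1\ge cN|y|$ and $|Ay|\le C\sqrt N|y|$ for all $y$ [22]. By the Paley–Zygmund inequality there is then $c_1>0$ such that, for every $y$, at least $c_1N$ species have $|y\cdot\xi_\mu|\ge c_1|y|$.

Apply Proposition 1 to the balanced triple, with $\phi(z)=z^2$ and $\phi(z)=-\min(z/\epsilon,1)$. As $\epsilon\to0$, $\langle\min(F/\epsilon,1)\rangle\to\alpha$. We can therefore fix $\epsilon$ so that all but $c_1N/2$ species have $Nw_\mu\ge\epsilon/2$.

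In case I, $y=a\ell+u$ satisfies $|a|+|u|\le C|y|$. If $\Psi(y)\le C_1$, it follows that

$$c|y|\le\sum w_\mu|y\cdot\xi_\mu|=2\sum w_\mu(y\cdot\xi_\mu)_+-\sum w_\mu\,y\cdot\xi_\mu\le C+o(1)|y|.$$

The last step uses Cauchy–Schwarz, $N|w|^2\le C$ and $t_+^2\le2e^t$. Hence $|y|\le C$. ∎

*Proof of Proposition 3, case II.* Condition one species on $|Y|\le L_0$, where $L_0$ is fixed. By Lemma 2(iii), uniformly over unit $u\in\mathcal H_0$, the variable $u\cdot\xi$ then has mean $o(1)$, second moment at least $\delta/2-o(1)$, and fourth moment at most $1+o(1)$. By the Hölder and Paley–Zygmund inequalities it exceeds $c_0$ with probability at least $2c_0$, where $c_0>0$ depends only on $\delta$.

The number $N_0$ of species with $|Y_\mu|\le L_0$ is $(\nu([-L_0,L_0])+o(1))N$. Half-spaces have VC dimension $N+1$. Their empirical frequencies among these species are therefore whp uniformly within $C\sqrt{N/N_0}+o(1)$ of their probabilities, with $C$ absolute [21]. For large $L_0$, every $u\in\mathcal H_0$ thus has $u\cdot\xi_\mu\ge c_0|u|$ for at least $N$ of these species. Consequently

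$$\Psi(a\ell+u)\ge c_0|u|-L_0|a|. \tag{S8}$$

Next apply Proposition 1, with $\phi(z)=z\log z$, to two triples (9), one on each side of $\theta$. By (10) their values of $\langle Ft\rangle$ have opposite signs. Inserting the two vectors $w$ into (6) gives

$$\Psi(a\ell+u)\ge c|a|-o(1)(|a|+|u|)-C. \tag{S9}$$

A convex combination of (S8) and (S9), with small weight on (S8), yields $\Psi(a\ell+u)\ge c'(|a|+|u|)-C$. ∎

## Random influxes

Since $\lambda\cdot x=0$, we always have $\min x_i\le p\le\max x_i$.

*The Gaussian ensemble.* Let $\bar R$ be the empirical mean influx and $\epsilon_i=R_i/\bar R-1$. If $r=o(\sqrt{N/\log N})$, then $\max|\epsilon_i|\to0$. Hence $\max|x_i-p|\to0$ and $\max|\lambda_i|\to0$. This gives (A1), (A3) and $V=(2+o(1))\Lambda$. Also $V\ge c|\epsilon|^2$, so (A2) holds when $r\to\infty$.

If $r=o(N^{1/4})$, then $|\epsilon|^2=r^2+o(1)$, while $\sum\epsilon_i^3$ and $\sum\epsilon_i^4$ are $o(1)$. Uniformly for $s$ near $p$,

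$$\sum_id\big(s(1+\epsilon_i)\big)=Nd(s)+\frac{s\,r^2}{2(1-s)}+o(1).$$

Because $d(s)\ge2(s-p)^2$, minimizing over $s$ lowers the value at $s=p$ by at most $O(r^4/N)+o(1)$. Thus $\Lambda=V_0/2+o(1)$, where $V_0=pr^2/(1-p)$. For fixed $r$ these are the facts used in case I. For $r\to\infty$ they give

$$S_c/N\sim\sqrt{2\pi V_0}\,e^{V_0/2-1}.$$

On the line (3), $I(\kappa)/H(\kappa)\sim2/\kappa^2$ as $\kappa\to\infty$, so $V_0=\kappa^2+2+o(1)$. Hence $\alpha=1/H(\kappa)\sim\sqrt{2\pi}\,\kappa\,e^{\kappa^2/2}$ has the same asymptotics. These statements hold in probability, which suffices by passing to almost surely convergent subsequences.

*Influxes with a fixed density.* The function $s\,d'(s)$ is convex. Jensen's inequality and $\lambda\cdot x=0$ show that the mean of the $x_i$ is at most $p$. Therefore

$$pR_-/R_+\le x_i\le pR_+/\bar R,$$

which gives (A1).

Consider $\omega^{-2}\sin^2(\omega\,d'(sR_i))$, extended continuously to $\omega=0$. Let $|\omega|\le\Omega$ and let $s$ range over a compact subinterval of $(0,1/R_+)$. The average over $i$ converges uniformly, almost surely, to the expectation. This expectation is continuous, and it is positive because $R_i$ has a density. Hence (A3) holds, and $V$ and $\Lambda$ are of order $N$, which gives (A2).
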